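# Asymptotically sharp error bounds for model-free control of uncertain density and energy channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger has recently proposed a model-free funnel controller for the density and the stored energy of a tokamak plasma. Its error bounds contain reference corrections caused by the input constraints. We ask how small such bounds can be for any deterministic causal controller. We treat the density channel as an uncertain saturated double integrator with particle sources of size $m$, measurement errors of size $N$ and a positive input gain of at most $\Gamma$. The actuator exceeds the drift by a reserve $\varepsilon$. As $\varepsilon\to0$, the optimal worst-case error from rest under output feedback is asymptotic to $4(m+\sqrt{\Gamma N})^2/\varepsilon$. If the controller may not depend on $\varepsilon$, the sharp constant is twice as large. For exact measurements it is approached by a sampled-data law that contains no plant parameter. If both $m$ and the sign of the gain are unknown, the optimal coefficient of $m^2/\varepsilon$ for large $m$ and exact measurements rises from $8$ to a value between $50$ and $125$. For the rate-limited energy channel with symmetric limits, the quadratic term of Berger's bound is asymptotically optimal at full load among controllers that do not know the gain. All lower bounds concern classes of systems, not an individual plasma model.

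## 1. Introduction

Under input constraints a funnel controller has to concede part of its prescribed accuracy. Existing analyses bound this concession from above, for one design at a time. This paper determines how much of it is unavoidable, and how much is due to missing knowledge of the plant.

### 1.1. Plant

In the burn model of Berger [2], the fuelling rate reaches the electron density through two integrations. The intermediate state is a particle imbalance, which involves the neutral density and is not measured. Particle sources act on the density directly. The heating power reaches the stored energy through one integration, and it is limited in amplitude and rate.

The controller of [2] keeps each tracking error below a funnel boundary plus a reference correction, provided that the corrections stay bounded [2, Thm. 4.5]. The sufficient conditions for this [2, Prop. 5.1] do not apply to the ITER benchmark of that paper. Pulsed particle losses and measurement errors are left open in [2, Sec. 7].

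### 1.2. Control objective

We minimise the largest tracking error over all times and all admissible disturbances. A lower bound on this quantity applies to the funnel width plus the correction, or to the widened funnel, of every design.

### 1.3. What model-free means

The decisive parameter of the density channel is the *reserve* $\varepsilon$, the amount by which the saturated input outweighs the drift. A model-based controller may be tuned to $\varepsilon$. A model-free controller is fixed before $\varepsilon$ is chosen. In the energy channel the input gain plays the same role.

### 1.4. Related work

Reference modification [7], funnel widening [3] and bang-bang funnel control [12] are established ways to accommodate input constraints. Dong, Guo and Berger [5] compare a sufficient input level with the necessary one obtained from a stopping distance. They assume measured position and velocity and a disturbance that enters with the input.

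The closest earlier result concerns the pursuit of a speed-limited point by a double integrator. With exactly measured state and known bounds, the optimal invariant set is bounded by two parabolas, see Fridovich-Keil et al. [8, Sec. IV-B]. This gives the entry $m^2$ in the table below, which is not new, and we use the same parabolas. For the other entries we know of no earlier source.

The error $2\sqrt{\Gamma N}$ of optimal causal differentiation goes back to Landau [11], see also Seeber and Haimovich [14]. We use its extremal function. Indistinguishable disturbances are a standard route to accuracy limits; a recent instance for sampled double integrators is [15]. Ho [10] has found the exact minimax peak of a scalar discrete-time system with an unknown pole and unconstrained input.

Our adaptive laws act on the smallest hypothesis that the data have not refuted. This idea comes from switching and unfalsified control [9, 13]. The lower bound for an unknown sign ends with the classical recursion of linear search and online bidding [1, 4].

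### 1.5. Contributions

(I) For the density channel with positive gain we determine the sharp coefficient of $1/\varepsilon$ in the worst-case error from rest, as $\varepsilon\to0$ (Theorem 3.4):

| measured | reserve known | reserve unknown |
|---|---|---|
| density and imbalance, exactly | $m^2$ | $2m^2$ |
| density, exactly | $4m^2$ | $8m^2$ |
| density, with error at most $N$ | $4(m+\sqrt{\Gamma N})^2$ | $8(m+\sqrt{\Gamma N})^2$ |

The upper bounds admit arbitrary bounded pulses. The lower bounds need only a constant gain and Lipschitz sources, as in [2].

(II) For $N=0$ the value $8m^2$ is approached, under fast sampling, by a law whose only parameter is the sampling period. It has an explicit error bound for every $\varepsilon>0$ and $N\ge0$ (Theorem 4.2).

(III) The class of [2] leaves the sign of the gain open. We give one law that bounds the error for both signs. For $N=0$, small reserve and large unknown $m$, the optimal coefficient of $m^2/\varepsilon$ then lies in $[50,125]$ (Theorem 4.4). We do not determine it exactly.

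(IV) For the exactly measured energy channel with gain $a$, rate limit $r$ and drift at most $ad$ within the actuator's authority, we give a model-free law whose error bound tends to $2ad^2/r$ under fast sampling. No controller independent of $a$ has a smaller coefficient as $a\to\infty$ (Theorem 5.1).

### 1.6. Nomenclature

We write $x_+=\max\{x,0\}$ and $\operatorname{sat}(x)=\max\{-1,\min\{x,1\}\}$, and we put $\operatorname{sgn}0=1$. Signals are measurable, and differential equations hold almost everywhere.

## 2. Model and system class

### 2.1. The density channel

By [2, Prop. 2.1], the electron density satisfies $\dot n_e=\Lambda/\tau_E+2d_2+d_3$, where $d_2,d_3$ are particle sources. The derivative of the imbalance term $\Lambda/\tau_E$ is affine in the fuelling rate. Let $y$ be the density error. After centring the sources and scaling the fuelling range to $[-1,1]$, we obtain
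$$
\dot y=z+\mu,\qquad \dot z=F+\gamma u,\qquad |u|\le1 . \tag{2.1}
$$
Unless stated otherwise, $y(0)=z(0)=0$. The controller receives
$$
\tilde y=y+\nu,\qquad \tilde z=z+\nu_z .
$$

**Definition 2.1.** Let $m,N\ge0$, $N_z\in[0,\infty]$ and $0<\varepsilon\le\Gamma$. A disturbance $(\mu,F,\gamma,\nu,\nu_z)$ is *admissible* if, at all times,
$$
|\mu|\le m,\qquad |F|+\varepsilon\le\gamma\le\Gamma,\qquad |\nu|\le N,\qquad|\nu_z|\le N_z . \tag{2.2}
$$
The value $N_z=\infty$ means that $\tilde z$ is not available. For $\ell>0$, a disturbance is *$\ell$-slow* if $\gamma\equiv\Gamma$ and $\mu$ is Lipschitz with constant $\ell$.

Since $F$ and $\gamma$ are arbitrary signals, they may be generated by internal dynamics. From (2.2) we get
$$
|\dot z-\Gamma u|\le\Gamma-\varepsilon,\qquad |\dot z|\le2\Gamma-\varepsilon,\qquad u\dot z\ge\varepsilon\ \text{ whenever }|u|=1. \tag{2.3}
$$
The leading term of the optimal error will depend on the sensors only through
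$$
\varrho:=\min\big\{N_z,\ m+2\sqrt{\Gamma N}\big\}.
$$

### 2.2. Controllers

A *controller* is any causal map $K$ from locally bounded measurement signals to inputs with $|u|\le1$. Causal means that measurements which agree on $[0,t)$ give inputs which agree on $[0,t)$. No continuity or finite memory is required.

A *run* on $[0,T)$ is a solution of (2.1) on that interval, with an admissible disturbance and with the input generated by $K$. For finite $T$, the state extends continuously to $T$.

Let $E_K(\varepsilon)$ be the supremum of $|y|$ over all runs. We count an ill-posed loop as a failure. That is, we put $E_K(\varepsilon)=\infty$ unless every run on $[0,T)$, $0\le T<\infty$, extends to $[0,\infty)$ under every admissible continuation of its disturbance. The sampled-data laws below always have this extension property.

A run with reserve $\varepsilon$ is also a run with any smaller reserve. Hence $E_K$ is nonincreasing in $\varepsilon$.

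## 3. Controller and main result

### 3.1. The controller

Fix $c>m+\varrho$ and $X>0$. If $\varrho=N_z$, put $\hat z=\tilde z$. Otherwise extend all signals by zero to negative times and put
$$
\hat z(t)=\frac{\tilde y(t)-\tilde y(t-\tau)}{\tau}+\frac\Gamma\tau\int_{t-\tau}^t(s-t+\tau)\,u(s)\,ds .
$$
Integration by parts gives
$$
z(t)=\frac1\tau\int_{t-\tau}^tz(s)\,ds+\frac1\tau\int_{t-\tau}^t(s-t+\tau)\,\dot z(s)\,ds .
$$
By (2.3), therefore, $|\hat z-z|\le m+2N/\tau+\Gamma\tau/2$. The infimum of this bound over $\tau>0$ is $m+2\sqrt{\Gamma N}$. In both cases we can thus choose the estimate and a sampling period $h>0$, independently of $\varepsilon$, such that
$$
m+|\hat z-z|+2\Gamma h\le c \tag{3.1}
$$
on every run. On $[kh,(k+1)h)$ we apply
$$
u_k=-\operatorname{sgn}\Big(\hat z(kh)+c\operatorname{sat}\big(\tilde y(kh)/X\big)\Big). \tag{3.2}
$$

### 3.2. Three preliminary lemmas

**Lemma 3.1 (Invariance).** *For every $\varepsilon\in(0,\Gamma]$, the controller (3.2) satisfies*
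$$
E_K(\varepsilon)\le B:=\max\{X,\ 2c^2/\varepsilon-X\}+N+2ch .
$$

*Proof.* Let $V=y+(z+m)_+^2/(2\varepsilon)$. Then $V(0)\le c^2/\varepsilon\le B$. We show that each sampling interval preserves $V\le B$.

If $u_k=-1$, then $\dot V\le(z+m)-(z+m)_+\le0$ by (2.3).

If $u_k=1$, put $\theta=\operatorname{sat}(\tilde y(kh)/X)$. Then $\hat z(kh)\le-c\theta$, and (3.1) gives $\dot y\le z+m\le c(1-\theta)$ throughout the interval. For $\theta=1$ this means that $V=y$ is nonincreasing. For $\theta<1$ we have $y(kh)\le X\theta+N$, and so
$$
V\le X\theta+\frac{c^2(1-\theta)^2}{2\varepsilon}+N+2ch .
$$
The right-hand side is convex in $\theta\in[-1,1]$, and its maximum is $B$.

Thus $y\le V\le B$. The bound for $-y$ is symmetric. ∎

An *upward push* continues an $\ell$-slow run from time $t_0$ with
$$
\gamma=\Gamma,\qquad F=\Gamma-\varepsilon,\qquad \nu=\nu_z=0,\qquad \mu(t)=\min\{m,\ \mu(t_0)+\ell(t-t_0)\}.
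$$
A *downward push* is its mirror image. We also allow $\ell=\infty$, which means that an arbitrary run is continued with $\mu=\pm m$.

**Lemma 3.2 (Push).** *During an upward push, $\dot z\ge-\varepsilon$ and*
$$
y(t)\ge y(t_0)+\int_{t_0}^t(z+m)\,ds-2m^2/\ell. \tag{3.3}
$$
*Moreover, for both signs,*
$$
E_K(\varepsilon)\ge\pm y(t_0)+\frac{(m\pm z(t_0))_+^2}{2\varepsilon}-\frac{2m^2}{\ell}. \tag{3.4}
$$

*Proof.* The first claim follows from $|u|\le1$, and (3.3) from $\int_{t_0}^\infty(m-\mu)\,ds\le2m^2/\ell$. For (3.4) we may assume $E_K(\varepsilon)<\infty$, so that the pushed run exists. Insert $z(s)\ge z(t_0)-\varepsilon(s-t_0)$ into (3.3) and take $t=t_0+(z(t_0)+m)_+/\varepsilon$. A downward push gives the other sign. ∎

**Lemma 3.3 (Hidden imbalance).** *Let $m+N>0$, $0<\ell<\infty$ and $0<\lambda<1$. There is $T>0$, independent of $K$ and $\varepsilon$, with the following property for $\varepsilon\le(1-\lambda)\Gamma$. Suppose that an $\ell$-slow run on $[0,t_0+T)$ has $\mu=F=\nu=\nu_z=0$ on $[t_0,t_0+T)$ and ends with $z=z^\circ$. Then there are two $\ell$-slow runs which agree with it before $t_0$ and end with $z=z^\circ\pm\lambda\varrho$.*

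*Proof.* Put $\ell'=\min\{\ell,\Gamma\}$, $s_1=m/\ell'$, $s_2=\sqrt{N/\Gamma}$ and $T=s_1+4s_2$. Define
$$
\mu^*(t)=-\min\{\ell't,m\},\qquad
F^*(t)=\begin{cases}\ell',&0\le t<s_1,\\-\Gamma,&s_1\le t<s_1+s_2,\\ \Gamma,&s_1+s_2\le t\le T.\end{cases}
$$
Let $\dot y^*=z^*+\mu^*$ and $\dot z^*=F^*$ with zero initial values. Then $y^*$ vanishes up to $s_1$, falls to $-N$ at $s_1+2s_2$, and rises to $N$ at $T$. Furthermore, $|z^*|\le z^*(T)=R:=m+2\sqrt{\Gamma N}$.

Let $\theta=\pm\lambda\varrho/R$, so that $|\theta|\le\lambda$. After a time shift by $t_0$, add $\theta(y^*,z^*)$ to the state and $\theta(\mu^*,F^*,-y^*,-z^*)$ to $(\mu,F,\nu,\nu_z)$. The new disturbance is $\ell$-slow. It is admissible because $|\theta F^*|\le\Gamma-\varepsilon$, $|\theta y^*|\le N$ and $|\theta z^*|\le N_z$. The measurements are unchanged, and hence so is the input. The result is therefore a run. ∎

### 3.3. Main result

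**Theorem 3.4.** *Fix $m,N,N_z,\Gamma$ as in Definition 2.1.*

(i) *For every $c\in(0,m+\varrho)$ there is $\varepsilon_0>0$ such that every controller $K$ satisfies*
$$
E_K(\varepsilon)+E_K(\varepsilon')\ge\frac{2c^2}{\varepsilon'}\qquad\text{for all }0<\varepsilon'\le\varepsilon\le\varepsilon_0 . \tag{3.5}
$$

(ii) *If the controller may depend on the reserve, then*
$$
\lim_{\varepsilon\to0}\ \varepsilon\inf_KE_K(\varepsilon)=(m+\varrho)^2 .
$$

(iii) *If it may not, then*
$$
\inf_K\ \liminf_{\varepsilon\to0}\varepsilon E_K(\varepsilon)=\inf_K\ \limsup_{\varepsilon\to0}\varepsilon E_K(\varepsilon)=2(m+\varrho)^2 .
$$

*For any fixed $\ell>0$, all three statements remain true if only $\ell$-slow disturbances are admitted. In that case $\varepsilon_0$ depends on $\ell$.*

*Proof.* Fix a finite $\ell>0$. All runs that we construct are $\ell$-slow, so the final assertion is proved along with the others. In (i) we may assume that both errors are finite.

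*Step 1 (constants).* Choose $\lambda\in(0,1)$ and $\eta>0$ with $c':=m+\lambda\varrho-\eta>c$. With $T$ from Lemma 3.3, put
$$
T_1=m/\ell+T,\qquad C=(2m+\eta)T_1+\Gamma T_1^2 .
$$
Choose $\varepsilon_0\le(1-\lambda)\Gamma$ so small that
$$
\eta^2/\varepsilon_0\ge C+2m^2/\ell+1,\qquad (c'^2-c^2)/\varepsilon_0\ge m^2/\ell . \tag{3.6}
$$

*Step 2 (one cycle).* We build a run with reserve $\varepsilon$ in cycles, each of which begins with $|z|\le m+\eta$. The first begins at $t=0$ with $\mu=0$.

Set $F=\nu=\nu_z=0$, bring $\mu$ linearly to zero in time $m/\ell$, and keep it there for time $T$. Let $z^\circ$ be the resulting value of $z$. Lemma 3.3 gives two runs that end with $z^\circ\pm\lambda\varrho$. Since $|\dot z|\le2\Gamma$, in either of them $y$ has changed by at most $C$ since the cycle began.

If $z^\circ+\lambda\varrho+m<2\eta$, select the lower run and stop. At this time,
$$
m-z=m-z^\circ+\lambda\varrho>2c'. \tag{3.7}
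$$

Otherwise select the upper run, for which $z+m\ge2\eta$. Push upward until $z+m=\eta$ for the first time. This time exists, since otherwise $y\to\infty$ by (3.3). As $\dot z\ge-\varepsilon$, the push lasts at least $\eta/\varepsilon$. By (3.3) and (3.6), the whole cycle raises $y$ by at least
$$
\eta^2/\varepsilon-2m^2/\ell-C\ge1 .
$$
Now $z=-m+\eta$, and the next cycle begins.

*Step 3 (assertion (i)).* Since $E_K(\varepsilon)<\infty$, the construction stops after finitely many cycles, at a time $t_*$. There (3.7) holds and $y(t_*)\le E_K(\varepsilon)$. The run is also admissible for the reserve $\varepsilon'$. Hence (3.4) and (3.6) give
$$
E_K(\varepsilon')\ge-E_K(\varepsilon)+\frac{2c'^2}{\varepsilon'}-\frac{2m^2}{\ell}\ge-E_K(\varepsilon)+\frac{2c^2}{\varepsilon'} .
$$

*Step 4 (assertions (ii) and (iii)).* The lower bounds are trivial if $m+\varrho=0$. Otherwise, the lower bound in (ii) follows from (3.5) with $\varepsilon'=\varepsilon$ and $c\uparrow m+\varrho$. For (iii), fix $K$ and $c$. If $E_K(\varepsilon_0)=\infty$, the error is infinite for all smaller reserves. If not, (3.5) with $\varepsilon=\varepsilon_0$ yields $\liminf_{\varepsilon'\to0}\varepsilon'E_K(\varepsilon')\ge2c^2$.

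The upper bounds follow from Lemma 3.1 with $c\downarrow m+\varrho$. Take $X=c^2/\varepsilon$ for (ii) and any fixed $X$ for (iii). ∎

**Remark 3.5.** Lemma 3.1 matches the whole trade-off (3.5) to leading order. For $c^2/\varepsilon\le X\le c^2/\varepsilon'$ it gives the errors $X$ at reserve $\varepsilon$ and $2c^2/\varepsilon'-X$ at reserve $\varepsilon'$, up to $N+2ch$. The theorem also shows that a sensor for the imbalance improves the leading term exactly when $N_z<m+2\sqrt{\Gamma N}$.

**Remark 3.6.** Along an $\ell$-slow run, $\ddot y=(F+\dot\mu)+\Gamma u$ with $F+\dot\mu$ bounded. This is a density channel in the class of [2, Def. 3.1]. Consider any fixed, well-posed output-feedback design that keeps $|y+I|\le\psi$ on all such runs, with a bounded funnel $\psi$. By Theorem 3.4, its worst-case correction satisfies
$$
\sup|I|\ge\big(8(m+\sqrt{\Gamma N})^2-o(1)\big)/\varepsilon\qquad(\varepsilon\to0).
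$$
A particular plasma model may do better, for example because of its natural damping.

## 4. Control without plant parameters

The law (3.2) uses $m$, $N$ and $\Gamma$. We now remove this knowledge. Throughout this section only $\tilde y$ is measured, and we admit every initial value with $y(0)=0$ and $|z(0)|\le m$. We also allow a sign $\sigma\in\{-1,1\}$ in the gain:
$$
\dot y=z+\mu,\qquad\dot z=F+\sigma\gamma u . \tag{4.1}
$$
The bounds (2.2) remain in force.

### 4.1. The controllers

Fix $h>0$. Put $\tilde y_{-1}=\tilde y_0=0$ and $\tilde y_k=\tilde y(kh)$ for $k\ge1$, and let
$$
p_k=(\tilde y_k-\tilde y_{k-1})/h .
$$
The input on $[kh,(k+1)h)$ is $u_k\in\{-1,1\}$. For $s=\pm1$ define
$$
\Delta_k^s=\max\big\{\theta(p_l-p_i)\ \big|\ 0\le i\le l\le k,\ \theta=\pm1,\ su_j=-\theta\text{ for all }i<j<l\big\}.
$$
Under the hypothesis $\sigma=s$, this is the largest change of slope seen so far against the applied input. It is nonnegative, nondecreasing in $k$, and known before $u_k$ is chosen. We apply
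$$
u_k=-\sigma_k\operatorname{sgn}\big(p_k+b_k\operatorname{sgn}\tilde y_k\big) \tag{4.2}
$$
with one of two rules.

**(A)** If $\sigma=1$ is known, put $\sigma_k=1$ and $b_k=\Delta_k^{1}$.

**(B)** If $\sigma$ is unknown, fix $\beta>0$ and put
$$
j_k=\min\big\{j\in\mathbb N_0\ \big|\ \Delta_k^{(-1)^j}\le2^j\beta\big\},\qquad\sigma_k=(-1)^{j_k},\qquad b_k=2^{j_k}\beta .
$$

In the analysis we use
$$
D=2m+3\Gamma h+4N/h,\qquad\bar m=m+2\Gamma h+2N/h,\qquad\text{so that }D+\Gamma h=2\bar m .
$$

**Lemma 4.1.** *Let $0\le i\le k$ and $\theta=\pm1$. If $\sigma u_j=-\theta$ for all $i<j<k$, then*
$$
\theta(p_k-p_i)\le D-\varepsilon h(k-i).
$$
*In particular, $\Delta_k^\sigma\le D$ for all $k$.*

*Proof.* Extend $z$ to $[-h,0]$ by the constant $z(0)$, and let $\bar z_k$ be the mean of $z$ over $[(k-1)h,kh]$. Then $|p_k-\bar z_k|\le m+2N/h$ for all $k\ge0$.

We have $\theta\dot z+\varepsilon\le2\Gamma$ everywhere, and $\theta\dot z+\varepsilon\le0$ on $[(i+1)h,kh]$. For $s\in[0,h]$ it follows that
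$$
\theta\big(z(kh-s)-z(ih-s)\big)+\varepsilon h(k-i)\le2\Gamma(h+s).
$$
Averaging over $s$ gives $\theta(\bar z_k-\bar z_i)\le3\Gamma h-\varepsilon h(k-i)$, and the claim follows. ∎

### 4.2. Error bounds

**Theorem 4.2.** *Let $m,N\ge0$ and $0<\varepsilon\le\Gamma$ be arbitrary. Every run of (4.1), (4.2) has the following properties.*

(i) *Under rule (A) with $\sigma=1$, we have $|y|\le8\bar m^2/\varepsilon+N$ and $|z|\le5\bar m$.*

(ii) *Under rule (B) with either sign, we have $|y|\le125(\bar m+\beta)^2/\varepsilon+N$.*

*Proof.* *Step 1 (reduction to the samples).* We may assume that the run is global. On a sampling interval, $\dot y$ stays in an interval of length at most $D$. So $y$ differs from its chord by at most $Dh/4$, and
$$
\sup|y|\le\sup_n|\tilde y_n|+N+Dh/4 . \tag{4.3}
$$
By symmetry it suffices to bound positive samples. Fix $n$ with $\tilde y_n>0$, and let $k_0<n$ be the last index with $\tilde y_{k_0}\le0$. Then
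$$
\tilde y_n\le h\sum_{k_0<k\le n}(p_k)_+ .
$$
Comparison with an integral shows that, for $0\le P\le Q$,
$$
h\sum_{k\ge1}\big(\min\{P,\ Q-\varepsilon hk\}\big)_+\le\frac{Q^2-(Q-P)^2}{2\varepsilon}. \tag{4.4}
$$

*Step 2 (rule (A)).* By Lemma 4.1, $b_k\le D$. Let $i_0$ be the last index in $[0,k_0]$ with $u_{i_0}=1$, or $i_0=0$ if there is none. Let $i_1<\dots<i_q$ be the indices in $(k_0,n)$ with input $1$, and put $i_{q+1}=n$. Set $\pi_0=D$ and $\pi_l=-b_{i_l}$ for $1\le l\le q+1$. These numbers are nonincreasing and at least $-D$. By (4.2), $p_{i_l}\le\pi_l$ for $0\le l\le q$.

The input is $-1$ at all indices strictly between $i_l$ and $i_{l+1}$. For $i_l<k\le i_{l+1}$, the definition of $b_k$ gives $p_k-p_{i_l}\le b_k\le-\pi_{l+1}$. Together with Lemma 4.1 this yields
$$
p_k\le\min\big\{\pi_l-\pi_{l+1},\ \pi_l+D-\varepsilon h(k-i_l)\big\}.
$$
By (4.4), the contributions telescope:
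$$
\tilde y_n\le\sum_{l=0}^q\frac{(D+\pi_l)^2-(D+\pi_{l+1})^2}{2\varepsilon}\le\frac{2D^2}{\varepsilon}.
$$
Since $h\le\Gamma h/\varepsilon$, (4.3) gives $|y|\le2(D+\Gamma h)^2/\varepsilon+N=8\bar m^2/\varepsilon+N$.

For any $k\ge1$, apply Lemma 4.1 from the last earlier index with input $1$, or from $0$ if there is none. This gives $p_k\le2D$, and symmetrically $p_k\ge-2D$. Hence $|z|\le2D+m+2N/h+\Gamma h\le5\bar m$.

*Step 3 (slopes under rule (B)).* Put $D'=D+\beta$. Let $j^*$ be the least $j\ge0$ with $(-1)^j=\sigma$ and $2^j\beta\ge D'$. Then $2^{j^*}\beta\le4D'$. The sequence $j_k$ is nondecreasing, and $j_k\le j^*$ by Lemma 4.1.

For $k\ge1$, let $i(k)$ be the last index $i<k$ for which $i=0$, or $j_i<j_k$, or $\sigma_ku_i=1$. By the definition of $j_k$,
$$
p_k-p_{i(k)}\le\Delta_k^{\sigma_k}\le b_k . \tag{4.5}
$$
We show by induction that
$$
p_{i(k)}\le b_k,\qquad|p_k|\le2b_k . \tag{4.6}
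$$
Write $i=i(k)$. If $i=0$, then $p_i=0$. If $j_i<j_k$, then $p_i\le2b_i\le b_k$. In the remaining case $j_i=j_k$ and $\sigma_iu_i=1$, so (4.2) gives $p_i\le-b_k\operatorname{sgn}\tilde y_i\le b_k$. Now (4.5) yields $p_k\le2b_k$, and the lower bound is symmetric.

*Step 4 (error under rule (B)).* Let
$$
J_j=\{k\in(k_0,n]\mid j_k=j,\ p_k>0\}.
$$
Suppose that $J_j$ is nonempty, and put $i=i(\max J_j)$. We claim that $i<\min J_j$. Otherwise $j_i=j$, $\tilde y_i>0$ and $\sigma_iu_i=1$. Then $p_i\le-2^j\beta$, and (4.5) would give $p_{\max J_j}\le0$, which is false.

Thus the input equals $-(-1)^j$ at all indices strictly between $i$ and $\max J_j$. For $j=j^*$, Lemma 4.1 and (4.6) give $p_k\le5D'-\varepsilon h(k-i)$ on $J_j$. Hence
$$
h\sum_{k\in J_{j^*}}p_k\le\frac{25D'^2}{2\varepsilon}.
$$
For $j<j^*$ put $b=2^j\beta$. Let $e=\min J_j$ if $(-1)^j=\sigma$, and $e=\max J_j$ otherwise. Lemma 4.1 with $\theta=\sigma(-1)^j$ and (4.6) give
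$$
p_k\le\min\{2b,\ 2b+D'-\varepsilon h|k-e|\}\qquad(k\in J_j).
$$
All of $J_j$ lies on one side of $e$, so (4.4) yields
$$
h\sum_{k\in J_j}p_k\le2bh+(2b^2+2bD')/\varepsilon .
$$
Over $j<j^*$, the numbers $b$ sum to at most $4D'$ and their squares to at most $16D'^2/3$. Altogether,
$$
\tilde y_n\le\Big(\frac{25}2+\frac{32}3+8\Big)\frac{D'^2}{\varepsilon}+8D'h .
$$
The bracket is less than $125/4$. By (4.3), $|y|\le\frac{125}{4}(D'+\Gamma h)^2/\varepsilon+N$, which implies (ii). ∎

**Remark 4.3.** For $N=0$ and $h\to0$, the bound (i) tends to $8m^2/\varepsilon$. By Theorem 3.4(iii), knowing $m$ and the gain would not improve this coefficient as long as the reserve is unknown.

The bound also gives an a priori condition for nonlinear plants. Suppose that (2.2) is known only while $|y|\le Y$ and $|z|\le Z$, where $Y>8\bar m^2/\varepsilon+N$ and $Z>5\bar m$. Up to a first exit from this box the solution is a run. By (i), no exit occurs while the solution exists.

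### 4.3. The cost of an unknown sign

Let $N=0$ and fix $\Gamma$. Write $E_K^+(m,\varepsilon)$ for the worst-case error of (4.1) with $\sigma=1$, and $E_K^\pm(m,\varepsilon)$ for the worst case over both signs. Both include all $|z(0)|\le m$. Put
$$
C^+(K)=\limsup_{m\to\infty}\ \liminf_{\varepsilon\to0}\ \frac{\varepsilon E_K^+(m,\varepsilon)}{m^2},
$$
and define $C^\pm(K)$ in the same way.

**Theorem 4.4.** *Over all output-feedback controllers,*
$$
\min_KC^+(K)=8,\qquad50\le\inf_KC^\pm(K)\le125 .
$$

*Proof.* By Theorems 3.4 and 4.2, only the bound $50$ remains to be shown. Suppose that $C^\pm(K)<50$.

*Step 1 (a bound on the imbalance).* There are $\kappa\in(0,4)$ and $m_0>0$ such that
$$
\liminf_{\varepsilon\to0}\varepsilon E_K^\pm(m,\varepsilon)\le2(\kappa+1)^2m^2\qquad\text{for all }m\ge m_0 .
$$
Inequality (3.4), with $\ell=\infty$, holds for either sign of the gain and any initial value. Apply it to a fixed run and let $\varepsilon\to0$. This shows that every run with $m\ge m_0$ and any positive reserve satisfies
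$$
z+m\le2(\kappa+1)m . \tag{4.7}
$$

*Step 2 (one output, two explanations).* Choose $\delta>0$ with $1-2\delta-2\delta\kappa>\kappa/4$, and put $\alpha=\delta\Gamma$. Let $u$ be the response of $K$ to $y(t)=\alpha t^2/2$. For $\sigma=\pm1$ and $0\le\varepsilon\le\alpha$, put $g=\Gamma(1+\sigma u)-\varepsilon$ and
$$
w_\sigma^\varepsilon(t)=\min_{0\le s\le t}\Big(\alpha s+\int_s^tg\Big),\qquad Q_\sigma^\varepsilon(t)=\max_{0\le s\le t}\big(\alpha s-w_\sigma^\varepsilon(s)\big).
$$
The function $w_\sigma^\varepsilon$ is $\int_0^tg$ plus the running minimum of $\alpha s-\int_0^sg$. It is therefore Lipschitz, with
$$
w_\sigma^\varepsilon(0)=0,\qquad w_\sigma^\varepsilon(t)\le\alpha t,\qquad\min\{g,\alpha\}\le\dot w_\sigma^\varepsilon\le g .
$$
In particular, $F:=\dot w_\sigma^\varepsilon-\sigma\Gamma u$ satisfies $|F|\le\Gamma-\varepsilon$.

Fix $t$ and $\varepsilon>0$, and let $m=m_0+Q_\sigma^\varepsilon(t)/2$. Put $\gamma=\Gamma$, $z=w_\sigma^\varepsilon+m$ and $\mu=\dot y-z$. Then $|\mu|\le m$ on $[0,t]$, so this is a run with sign $\sigma$. By (4.7), $w_\sigma^\varepsilon(t)\le2\kappa m$. Letting $\varepsilon\to0$ and dropping the superscript $0$, we obtain
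$$
w_\sigma(t)\le\kappa\,Q_\sigma(t)+2\kappa m_0\qquad(t\ge0,\ \sigma=\pm1). \tag{4.8}
$$

*Step 3 (the explanations alternate).* Both $w_\sigma$ are nondecreasing, and
$$
\max\{w_1(t),w_{-1}(t)\}\ge(1-\delta)\alpha t . \tag{4.9}
$$
This is clear if one of the two minima is attained at some $s\ge(1-\delta)t$. Otherwise $w_1(t)+w_{-1}(t)\ge2\Gamma\delta t=2\alpha t$.

Neither sign can satisfy $w_\sigma(t)\ge(1-2\delta)\alpha t$ for all large $t$. Indeed, this would give $Q_\sigma(t)\le2\delta\alpha t$ for large $t$, contrary to (4.8).

Put $t_0=0$ and $t_1=1$. For $k\ge1$, choose $\sigma_{k+1}$ to attain the maximum in (4.9) at $t_k$. Let $t_{k+1}$ be the first later time at which $w_{\sigma_{k+1}}(t)=(1-2\delta)\alpha t$. By (4.9) the signs $\sigma_2,\sigma_3,\dots$ alternate. By monotonicity, $t_{k+1}\ge t_k(1-\delta)/(1-2\delta)$, so $t_k\to\infty$.

Let $\sigma=\sigma_{k+1}$ and $s\in[t_{j-1},t_j]$ with $3\le j\le k+1$. If $\sigma_j=\sigma$, then $\alpha s-w_\sigma(s)\le2\delta\alpha s$. If not, then $j\le k$ and $w_\sigma(s)\ge(1-2\delta)\alpha t_{j-1}$. With $L_k=\max_{1\le j\le k}(t_j-t_{j-1})$, it follows that
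$$
Q_\sigma(t_{k+1})\le\alpha\,(t_2+2\delta t_{k+1}+L_k).
$$
Inserting this into (4.8) gives $(1-2\delta-2\delta\kappa)t_{k+1}\le\kappa L_k+O(1)$. Hence there is $\kappa'<4$ with
$$
t_{k+1}\le\kappa'L_k\qquad\text{for all large }k. \tag{4.10}
$$

*Step 4 (the bidding recursion, cf. [1, 4]).* By (4.10), $L_k\to\infty$. Let $x_1<x_2<\cdots$ be its distinct values, and put $S_i=x_1+\dots+x_i$. Suppose that $L_k=x_i$ and $L_{k+1}=x_{i+1}$. The numbers $x_1,\dots,x_{i+1}$ are lengths of different intervals of the partition of $[0,t_{k+1}]$. So, for large $i$,
$$
S_{i+1}\le t_{k+1}\le\kappa'x_i=\kappa'(S_i-S_{i-1}).
$$
The ratios $q_i=S_i/S_{i-1}>1$ therefore satisfy $q_{i+1}\le\kappa'(1-1/q_i)\le\kappa'q_i/4$. This forces $q_i\to0$, a contradiction. ∎

## 5. The energy channel

Let $y$ now be the energy error, measured exactly. The energy channel of [2] has the form
$$
\dot y=F+au,\qquad\underline u\le u\le\overline u,\qquad|\dot u|\le r,
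$$
with a constant gain $a>0$. We take $y(0)=u(0)=0$ and assume
$$
|F|\le ad,\qquad0<d\le\min\{-\underline u,\overline u\}.
$$
At *full load*, $d=\min\{-\underline u,\overline u\}$, this is the authority condition of [2, Prop. 5.1]. Controllers are causal maps from $y$ to inputs that obey these constraints. The worst-case error $H_K(a,d)$ is defined as in Section 2.2.

Put $y_k=y(kh)$, $p_0=0$ and $p_k=(y_k-y_{k-1})/h$ for $k\ge1$. On $[kh,(k+1)h)$ we use the law
$$
\dot u=\begin{cases}-r\operatorname{sgn}y_k,&y_kp_k>0,\\0,&\text{otherwise},\end{cases} \tag{5.1}
$$
where a ramp stops when it reaches an amplitude limit.

**Theorem 5.1.** (i) *Every controller satisfies*
$$
H_K(a,d)+H_K(a',d)\ge2a'd^2/r\qquad\text{for all }0<a\le a'.
$$
*Hence, if $H_K(a,d)$ is finite for one $a$, then $\liminf_{a'\to\infty}H_K(a',d)/a'\ge2d^2/r$.*

(ii) *The law (5.1) satisfies $H_K(a,d)\le2a(d+2rh)^2/r$ for all $a$ and $d$ as above.*

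*Proof.* *(i).* Assume that both errors are finite. Take the gain $a$, the drift $F\equiv ad$, and $d'\in(0,d)$. There is a first time $t_0$ with $|u(t_0)|=d'$, since otherwise $\dot y\ge a(d-d')$ forever.

Up to $t_0$, the same pair $(y,u)$ is a run for the gain $a'$ with drift $F'=ad-(a'-a)u$, because $|F'|\le a'd$. Continue it with $F'=\theta a'd$, where $\theta=\operatorname{sgn}u(t_0)$. The rate limit gives
$$
\theta\dot y(t)\ge a'\big(d+d'-r(t-t_0)\big).
$$
So $\theta y$ rises by at least $a'(d+d')^2/(2r)$ from a value of at least $-H_K(a,d)$. Let $d'\uparrow d$.

*(ii).* If $u$ is lowered from time $kh$ on, then $p_k>0$. The mean of $u$ over the preceding interval then exceeds $-d$, so $u(kh)>-d-rh/2$. With the symmetric argument, this gives $|u|\le d+3rh/2$ at all times.

Let $y_n>0$, and let $k_0<n$ be the last index with $y_{k_0}\le0$. List the indices in $(k_0,n]$ with $p_k>0$ as $k_1<k_2<\cdots$, so that $k_1=k_0+1$. The input is nonincreasing on $[k_1h,nh]$, and a downward ramp starts at each $k_jh$. At least $j-2$ of these ramps are complete by time $(k_j-1)h$. On $[(k_j-1)h,k_jh]$ we therefore have
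$$
u\le\max\{\underline u,\ d+\tfrac32rh-(j-2)rh\}.
$$
Since $d+\underline u\le0$, it follows that $p_{k_j}\le a(2d+\frac72rh-jrh)_+$. Summation gives $y_n\le a(2d+\frac72rh)^2/(2r)$. Negative samples are treated symmetrically.

Between samples, $y$ differs from its chord by at most $ah(2d+rh)/4$. The sum of the two bounds is at most $a(2d+4rh)^2/(2r)$. ∎

**Remark 5.2.** Suppose that $a$ and $d$ are known and that $d$ is below full load. Apply Lemma 3.1 with $z=au$, $m=ad$, $\varepsilon=\Gamma=ar$, $N=N_z=0$ and $X=c^2/\varepsilon$. Its proof gives $|z|\le2c-m$, so the amplitude limits hold for $c$ close to $m$. Together with Theorem 5.1(i) for $a'=a$, this shows that the optimal error is the classical value $ad^2/r$. An unknown gain thus costs exactly a factor of two in the limit of large gain.

**Remark 5.3.** The bound of [2, Prop. 5.1] contains the term $a(W+r/k_3)^2/(2r)$, where $W=\overline u-\underline u$ and $k_3$ is a design gain. For symmetric limits and full load, its limit as $k_3\to\infty$ is $2ad^2/r$. By Theorem 5.1(i), no model-free design can reduce this coefficient of $a$.

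Below full load, (5.1) replaces the actuator range $W$ by the drift range $2d$ without knowing it. For the benchmark of [2, Sec. 6], $a=0.1096\,\mathrm s^{-1}$ and $r\approx0.275\,\mathrm s^{-1}$, and the reported drift is $ad=0.0299\,\mathrm s^{-1}$. With $h=4\,\mathrm{ms}$, the bound in (ii) is about $6\%$, against $81\%$ for the term above. This compares the two formulas only, since the drift was observed in a simulation and is not an a priori bound for the nonlinear model.

## 6. Conclusions

For the density channel with positive gain and small reserve, the optimal error is asymptotic to $(m+\varrho)^2/\varepsilon$, and it doubles when the reserve is unknown. With exact measurements, model-free output feedback therefore loses a factor of eight against tuned state feedback. A factor of four is due to the unmeasured imbalance and a factor of two to the unknown reserve. An unknown sign together with an unknown source bound costs at least a further factor of $25/4$, in the sense of Theorem 4.4.

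Our controllers are switching laws designed for the peak error. We do not claim for them the exponential recovery of [2, Thm. 4.5(iv)]. The exact constant for an unknown sign remains open, as does the optimal output-feedback error when the reserve is not small. Under exact state feedback and without particle sources, related optimal switching laws for arbitrary reserve are given in [6].
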